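\documentclass[11pt]{article}
\usepackage[a4paper,total={16cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\lft}{\mathrm{left}}
\newcommand{\rgt}{\mathrm{right}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\fpt}{\mathsf{FPT}}
\newcommand{\hG}{\widehat{\Gamma}}

\title{Chamberlin--Courant Is Fixed-Parameter Tractable on Elections That Are\\
Single-Peaked or Single-Crossing up to Unknown Approximate Clones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal Chamberlin--Courant committees are easy to compute if an election is single-peaked or single-crossing, or becomes so once small perfect clones are contracted. We prove that this remains true for approximate clones, even if neither the clones nor the underlying order is known. Our algorithms are exact and take $2^{O(q)}$ times polynomial time whenever the election arises from a single-peaked or single-crossing one by changing the votes so that no candidate rises by more than $q$ positions. In particular, under Mallows noise of any fixed dispersion below~$1$ they take polynomial time with high probability. We obtain the same $2^{O(q)}$ bound for interval approval elections in which each ballot omits up to $q$ candidates, although recognizing these is $\np$-hard already for $q=1$. In contrast, the Kemeny rule becomes $\np$-hard when clones of size five may have one intruder per vote, and Proportional Approval Voting becomes $\np$-hard with one intruder per ballot.
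\end{abstract}

\section{Introduction}

Suppose that we want to elect a committee so that each voter has a good representative in it. This is the aim of the Chamberlin--Courant (CC) rule~\cite{CC}. Its winners are $\np$-hard to compute~\cite{PRZ}, but there are polynomial-time algorithms for one-dimensional electorates, namely the single-peaked~\cite{BSU} and the single-crossing ones~\cite{SYFE}. These assumptions are fragile. Voters may agree on the left-to-right order of the parties and still rank the members of each party in all possible ways. For this reason, Cornaz, Galand, and Spanjaard~\cite{CGS12,CGS13} introduced \emph{single-peaked} and \emph{single-crossing width}. They partition the candidates into \emph{clones}~\cite{Tid}, i.e., sets that form a contiguous block in every vote, and require structure only after the clones are contracted. Both CC and the Kemeny rule are $\fpt$ in the size of the largest clone~\cite{CGS12,CGS13,SYFE}.

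Yet one voter who puts one outsider between two members of a party destroys that clone. Faliszewski, Janeczko, Lisowski, Pek\'arkov\'a, and Schlotter~\cite{FJLPS} therefore studied imperfect clones. In their \emph{approximate} clones each vote may contain a few intruders, and their \emph{independent} clones need to be contiguous only for some of the voters. They asked whether imperfect clones can extend the two classic domains while keeping their good computational properties, and they suggested looking at approval elections too.

There is an evident obstacle. The algorithms for structured elections work along the underlying order, and imperfection makes such structure hard to find. It is $\np$-hard to partition the candidates into approximate clones~\cite{FJLPS}, and to find the axis that needs the fewest swaps per vote~\cite{ELP}. For approval ballots of size two, the smallest number $q$ such that some axis leaves at most $q$ intruders in each ballot is the bandwidth of a graph minus one. Hence it has no polynomial-time constant-factor approximation unless $\p=\np$~\cite{DFU}.

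We show that one can exploit the structure without finding it. Our results are as follows (see also Table~\ref{tab:results}).
\begin{enumerate}
\item Suppose that an election arises from a single-peaked or single-crossing one by changing all the votes, subject only to no candidate rising by more than $q$ positions in any vote. Then we compute an optimal CC committee in $2^{O(q)}$ times polynomial time, given only the changed election. This covers partitions into small approximate clones with single-peaked or single-crossing representatives, $q$ swaps in every vote, and, with high probability, Mallows noise of fixed dispersion (see Section~\ref{sec:cc}).
\item The same bound holds for approval elections in which each ballot has at most $q$ intruders on an unknown axis. More generally, it holds for voter-candidate interval elections with at most $q$ missing approvals per voter, or at most $q$ per candidate (see Section~\ref{sec:interval}).
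\item The analogous statements for the Kemeny rule, for Proportional Approval Voting, and for independent clones fail unless $\p=\np$ (see Section~\ref{sec:hard}).
\end{enumerate}

Apart from the width measures, earlier $\fpt$ algorithms for CC near these domains are parameterized by the number of candidates or voters to delete~\cite{MSV,SVX}. Recently, the total swap distance to either domain was shown to be computable in $\fpt$ time~\cite{FJKPSS}. These parameters count errors in the whole election, whereas we allow errors in every part of every vote. Per-vote distances appear in~\cite{FHH,ELP}, and Braverman and Mossel~\cite{BM} exploited the logarithmic displacements of Mallows noise around a single ranking. Delemazure~\cite{Del} studies approximate clones axiomatically.

The closest work on the technical side is that of Gaspers, Papadimitriou, S{\ae}ther, and Telle~\cite{GPST}. They introduced the bipartite graphs that underlie our approval model, solved weighted satisfiability on them in $\fpt(q)$ time \emph{given a suitable ordering}, and showed that recognition is $\np$-hard for $q=1$. If the axis is known, then our single-peaked and interval results are in essence an application of their idea. Our main contribution is to dispense with the ordering, and to handle the single-crossing case, which needs a different argument. Results marked with $\star$ are proved in the appendix.

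\section{Preliminaries}

We let $[j]=\{1,\dots,j\}$. Logarithms are binary, and $\mathcal{O}^*$ hides factors that are polynomial in the input length, of degree independent of all parameters.

\paragraph{Elections.}
An election $E=(C,V)$ has $m$ candidates and $n$ voters. In an \emph{ordinal} election each voter $v$ has a strict ranking $\succ_v$ of $C$. We write $\pos_v(c)$ for the position of $c$, counted from $1$ at the top, and $T_j(v)=\{c:\pos_v(c)\le j\}$ for the \emph{top segments} of $v$. The election is \emph{single-peaked} if all top segments are intervals of some linear order on $C$, the \emph{axis}. It is \emph{single-crossing} if the voters can be ordered so that the relative ranking of each pair of candidates changes at most once. In an \emph{approval} election each voter submits a subset of $C$, her \emph{ballot}.

A \emph{misrepresentation function} gives a rational number $r_v(c)\ge0$ for each voter $v$ and candidate $c$. For ordinal elections we only require that $a\succ_v b$ implies $r_v(a)\le r_v(b)$. For approval elections, $r_v(c)$ is $0$ if $v$ approves $c$ and $1$ otherwise.

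\medskip
\noindent\fbox{\begin{tabular}{@{}lp{0.83\textwidth}@{}}
\multicolumn{2}{@{}l}{\textsc{Chamberlin--Courant (CC)}}\\[3pt]
\textbf{Input:}& An election $(C,V)$, a misrepresentation function, and an integer $k\in[m]$.\\
\textbf{Task:}& Find a set $W\subseteq C$ of size $k$ that minimizes $\sum_{v\in V}\min_{c\in W}r_v(c)$.
\end{tabular}}

\paragraph{Clones and Approximate Domains.}
An \emph{intruder} of a set $K$ in a linear order is a non-member that lies between two members. Following~\cite{FJLPS}, $K$ is a \emph{$(q,b)$-approximate clone} if $|K|\le b$ and the positions of its members differ by at most $q+b-1$ in each vote. For $|K|=b$, this says that $K$ has at most $q$ intruders in each vote. The set $K$ is a \emph{$(w,b)$-independent clone} if $|K|\le b$ and it has no intruders in at least $w$ votes.

We call a partition of $C$ \emph{single-peaked} (\emph{single-crossing}) if we can pick one representative from each part so that the election restricted to the representatives is single-peaked (single-crossing). For perfect clones of size at most $b$, this is the notion of width at most $b$. Our algorithms work under the following more general assumption.

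\begin{definition}\label{def:ordinal}
An ordinal election is \emph{$q$-approximately single-peaked} (\emph{single-crossing}) if we can replace each vote $v$ by a vote $\hat v$ so that the resulting election is single-peaked (single-crossing) and $\pos_{\hat v}(c)\le\pos_v(c)+q$ for all $v$ and $c$. Equivalently, $T_j(v)\subseteq T_{j+q}(\hat v)$ for all $v$ and $j$.
\end{definition}

Note that, in passing from $\hat v$ to $v$, a candidate may fall arbitrarily far. The \emph{swap distance} of two rankings is the number of pairs on which they disagree. The \emph{Mallows distribution} with center $\hat v$ and dispersion $\varphi\in(0,1)$ gives each ranking a probability proportional to $\varphi^d$, where $d$ is its swap distance from $\hat v$.

\begin{proposition}\label{prop:examples}
The following statements hold, and so do their single-crossing counterparts.
\begin{enumerate}
\item[(a)] An election with a single-peaked partition into $(q,b)$-approximate clones is $2(q+b-1)$-approximately single-peaked.
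\item[(b)] An election obtained from a single-peaked one by at most $q$ swaps of adjacent candidates in each vote is $q$-approximately single-peaked.
\item[(c)] If each vote $\hat v$ of a single-peaked election is replaced by a Mallows sample with center $\hat v$ and dispersion $\varphi$, then the result is $q$-approximately single-peaked with probability at least $1-nm\varphi^{q+1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), fix a left-to-right order inside each clone. Let $\hat v$ list the clones as blocks, in the order in which $v$ ranks their representatives. In the single-crossing case, we list each block from left to right. In the single-peaked case, we reverse the blocks that lie to the left of $v$'s first block on the axis. The new election belongs to the respective domain. If $\hat v$ ranks $d$ weakly above $c$, then $v$ ranks the representative of $d$ weakly above that of $c$, so $\pos_v(d)\le\pos_v(c)+2(q+b-1)$. Counting such candidates $d$ gives the required bound on $\pos_{\hat v}(c)$.

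Part (b) is immediate. For (c), recall that a Mallows sample can be generated from the top: in each step we take the $(j+1)$-st best remaining candidate of $\hat v$ with probability proportional to $\varphi^j$. Each of the $nm$ steps has $j>q$ with probability at most $\varphi^{q+1}$, and the candidate $c$ that it picks has $\pos_{\hat v}(c)\le\pos_v(c)+j$.
\end{proof}

\paragraph{Interval Bigraphs.}
In a graph, $\Gamma(z)$ is the set of neighbors of a vertex $z$, and $\Gamma(W)=\bigcup_{z\in W}\Gamma(z)$.

\begin{definition}[\cite{GPST}]\label{def:bigraph}
A bipartite graph with sides $X$ and $Y$ is a \emph{$q$-interval bigraph} if its vertices can be assigned closed real intervals so that each $y\in Y$ has $\Gamma(y)\subseteq\hG(y)$ and $|\hG(y)\setminus\Gamma(y)|\le q$. Here $\hG(y)$ is the set of those $x\in X$ whose intervals meet that of $y$.
\end{definition}

An approval election is \emph{$q$-approximately interval} if its graph of approvals is a $q$-interval bigraph, with either the voters or the candidates in the role of $Y$. For $q=0$ this is the voter-candidate interval domain~\cite{GBSF}. If the candidates are distinct points and $Y$ is the set of voters, then the condition says that each ballot has at most $q$ intruders on the axis.

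\section{Complexity of Finding Committees}\label{sec:cc}

This section is devoted to our main result.

\begin{theorem}\label{thm:main}
\textsc{CC} can be solved in time $\mathcal{O}^*(2^{O(q)})$ for elections that are (a)~$q$-approximately interval, (b)~$q$-approximately single-peaked, or (c)~$q$-approximately single-crossing. The algorithms are deterministic and are given neither $q$ nor any witness of these properties.
\end{theorem}

\begin{corollary}\label{cor:main}
\textsc{CC} can be solved in time $\mathcal{O}^*(2^{O(q+b)})$ for elections that have a single-peaked or single-crossing partition into $(q,b)$-approximate clones, even if the partition is not given. Further, fix $\varphi\in(0,1)$. If Mallows noise with dispersion $\varphi$ is applied to each vote of an arbitrary single-peaked or single-crossing election, then \textsc{CC} is solved exactly, and with probability at least $1-1/(nm)$ this takes polynomial time.
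\end{corollary}
\begin{proof}
Use Proposition~\ref{prop:examples}. For the second claim, take $q=\lceil 2\log(nm)/\log(1/\varphi)\rceil$.
\end{proof}

Every election satisfies our definitions with $q=m$, and under the Strong Exponential Time Hypothesis \textsc{CC} has no $\mathcal{O}^*((2-\varepsilon)^m)$ algorithm~\cite{SVX}. Under this hypothesis, the exponential dependence on $q$ is thus necessary.

Below we describe algorithms that are given $q$ and stop within $\mathcal{O}^*(2^{O(q)})$ time. They either abort or return an optimal committee, and they do not abort if the election has the assumed property. Trying $q=0,1,2,\dots$ then gives Theorem~\ref{thm:main}.

\begin{table}
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Rule & Structure & Perfect & Approximate\\
\midrule
CC & single-peaked partition & $\fpt(b)$ \cite{CGS12,CGS13} & $\fpt(q+b)$ (C\ref{cor:main})\\
CC & single-crossing partition & $\fpt(b)$ \cite{SYFE} & $\fpt(q+b)$ (C\ref{cor:main})\\
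CC & ballots on an axis & $\p$ \cite{BSU} & $\fpt(q)$ (T\ref{thm:main})\\
\midrule
Kemeny & either kind of partition & $\fpt(b)$ \cite{CGS13} & $\np$-hard for $q=1$, $b=5$ (T\ref{thm:kemeny})\\
PAV & ballots on an axis & $\p$ \cite{Pet} & $\np$-hard for $q=1$ (P\ref{prop:pav})\\
\bottomrule
\end{tabular}
\caption{\label{tab:results}Winner determination with clones of size at most $b$ and imperfection $q$. Our algorithms are not given the structure. Our hardness results hold even if it is given.}
\end{table}

\subsection{Interval Elections}\label{sec:interval}

Let $G$ be a $q$-interval bigraph on the vertex set $\Omega=X\cup Y$, and let $N=|\Omega|$. Instead of intervals, we compute a \emph{hierarchy}, i.e., a rooted binary tree whose leaves are the vertices of $G$. The set of leaves below a node is a \emph{cluster}. For a cluster $U$, we let
\[
\mathrm{Out}(U)=\{\Gamma(W)\setminus U: W\subseteq U\},\qquad
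\mathrm{In}(U)=\{\Gamma(W)\cap U: W\subseteq\Omega\setminus U\}.
\]
In the language of Bui-Xuan, Telle, and Vatshelle~\cite{BTV}, the next theorem finds a decomposition of Boolean-width $O(q+\log N)$.

\begin{theorem}\label{thm:hierarchy}
Given $q$ and a $q$-interval bigraph, without its intervals, we can compute in time $2^{O(q)}N^{O(1)}$ a hierarchy in which $\mathrm{Out}(U)$ and $\mathrm{In}(U)$ have size $2^{O(q)}N^{O(1)}$ for every cluster $U$.
\end{theorem}

We follow the recursive scheme that Robertson and Seymour~\cite{RS} used for treewidth; see~\cite{AGG,Yol} for versions with other measures of separators. Our separators may contain almost all the vertices, so we measure them as follows. A \emph{trace} on $A\subseteq\Omega$ is a set of the form $\Gamma(W)\cap A$ with $W\subseteq\Omega$, and $\mu(A)$ is the logarithm of the number of traces on $A$. A \emph{separation} is a partition $(L,S,R)$ of $\Omega$, with parts possibly empty, such that no edge joins $L$ and $R$.

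\begin{lemma}\label{lem:mu}
In every graph, the following hold.
\begin{enumerate}
\item[(a)] The function $\mu$ is monotone, $\mu(A\cup B)\le\mu(A)+\mu(B)$, and $\mu(A)\le|A|$.
\item[(b)] There are exactly $2^{\mu(A)}$ distinct sets $\Gamma(U)$ with $U\subseteq A$.
\item[(c)] If $(L,S,R)$ is a separation, then $\mu(A\cap L)+\mu(A\cap R)\le\mu(A)+2\mu(S)$.
\item[(d)] In time $2^tN^{O(1)}$ we can list all traces on $A$ or conclude that $\mu(A)>t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. Part (b) is the standard symmetry of Boolean row and column spaces. For $U\subseteq A$ and $W\subseteq\Omega$, we have $W\subseteq\Omega\setminus\Gamma(U)$ if and only if $U\subseteq A\setminus\Gamma(W)$. So the maps $U\mapsto\Omega\setminus\Gamma(U)$ and $W\mapsto A\setminus\Gamma(W)$ form a Galois connection, and their images have equal sizes.

For (c), let $t_L$ be the number of traces on $A\cap L$ that come from sets $W\subseteq L$, and define $t_R$ likewise. As no edge joins $L$ and $R$, such traces can be combined freely, so $t_Lt_R\le2^{\mu(A)}$. The trace of an arbitrary $W$ on $A\cap L$ is determined by the trace of $W\cap L$ and by $\Gamma(W\cap S)$. By (b), we get $2^{\mu(A\cap L)}\le t_L2^{\mu(S)}$. The same holds for $R$, and (c) follows.

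For (d), start with the list $\{\emptyset\}$. For each vertex $z$ in turn, add the unions of the listed sets with $\Gamma(z)\cap A$ and remove duplicates. Stop if there are more than $2^t$ sets.
\end{proof}

For the analysis only, we fix intervals $[\lft(z),\rgt(z)]$ as in Definition~\ref{def:bigraph}. By enlarging them slightly, we may assume that all $2N$ endpoints are distinct. Each point $p$ that is not an endpoint gives a separation $(L_p,S_p,R_p)$ into the vertices whose intervals lie to the left of $p$, contain $p$, and lie to the right of $p$. The counting argument in the next lemma is in essence that of Gaspers et al.~\cite{GPST}.

\begin{lemma}\label{lem:point}
For each such $p$, we have $\mu(S_p)\le4(q+\log N)$.
\end{lemma}
\begin{proof}
Call a pair $X'\subseteq X$, $Y'\subseteq Y$ \emph{nested} if the sets $\hG(y)\cap X'$, $y\in Y'$, form a chain under inclusion. We claim that then the sets $W\subseteq X'$ leave at most $N2^q$ traces on $Y'$. If the trace of $W$ is not $Y'$, then pick $y\in Y'\setminus\Gamma(W)$ with the largest set $\hG(y)\cap X'$, and let $W_0=W\cap\hG(y)$. A vertex $y'\in Y'$ is outside $\Gamma(W)$ if and only if $\hG(y')\cap X'\subseteq\hG(y)$ and $\Gamma(y')\cap W_0=\emptyset$. So $y$ and $W_0$ determine the trace. As $W_0\subseteq\hG(y)\setminus\Gamma(y)$, there are at most $1+|Y'|2^q$ traces. This is at most $N2^q$ if $X'\neq\emptyset$, and otherwise the claim is trivial.

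The pairs $(X\setminus R_p,Y\cap S_p)$ and $(X\cap R_p,Y\cap S_p)$ are nested, because $\hG(y)\cap X'$ depends monotonically on $\lft(y)$ in the first pair and on $\rgt(y)$ in the second. Hence $\mu(Y\cap S_p)\le2(q+\log N)$. Similarly, $(X\cap S_p,Y\setminus R_p)$ and $(X\cap S_p,Y\cap R_p)$ are nested, so there are at most $(N2^q)^2$ sets $\Gamma(U)$ with $U\subseteq X\cap S_p$. By Lemma~\ref{lem:mu}(b), $\mu(X\cap S_p)\le2(q+\log N)$.
\end{proof}

We do not know how to list the sets $S_p$, but we can list substitutes that are correct up to $O(q)$ vertices. A \emph{core} is a set $\Gamma(y)\cap\Gamma(y')$ with $y,y'\in Y$, possibly equal. The \emph{star} of a core $K$ is $\{y\in Y:|K\setminus\Gamma(y)|\le q\}$. Let $\mathcal B$ consist of all sets $B_X\cup B_Y$, where $B_X$ is empty or a core, and $B_Y$ is empty or a star. This family has $O(N^4)$ members and is computable from $G$ and $q$ in polynomial time.

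\begin{lemma}\label{lem:list}
For each $p$ there is a separation $(L,S,R)$ with $L\subseteq L_p\cup S_p$, $R\subseteq R_p\cup S_p$, and $|S\setminus S_p|\le6q$, such that $S=B\cup Z$ for some $B\in\mathcal B$ and $|Z|\le8q$.
\end{lemma}
\begin{proof}
Let $\lambda$ be the $(3q+1)$-st largest right endpoint in $X\cap L_p$, or $-\infty$ if there is none. Let $\rho$ be the $(3q+1)$-st smallest left endpoint in $X\cap R_p$, or $+\infty$ if there is none. Then $\lambda<p<\rho$, and the set
\[
Z_0=\{x\in X\cap L_p:\rgt(x)>\lambda\}\cup\{x\in X\cap R_p:\lft(x)<\rho\}
\]
has at most $6q$ elements. We partition $Y$ into
\[
Y_M=\{y:\lft(y)<\lambda,\ \rgt(y)>\rho\},\qquad
Y_L=\{y\notin R_p:\rgt(y)<\rho\},
\]
and the remainder $Y_R$. Each $y\in Y_L$ has $\lft(y)<p$ and $\rgt(y)<\rho$. Each $y\in Y_R$ has $\lft(y)>\lambda$ and $\rgt(y)>p$.

\emph{The star.} If $Y_M$ is empty, we let $B_Y=\emptyset$. Otherwise, let $y_1$ have the largest left endpoint in $Y_M$, let $y_2$ have the smallest right endpoint in $Y_M$, and let $B_Y$ be the star of $K=\Gamma(y_1)\cap\Gamma(y_2)$. Each $y\in Y_M$ has $K\subseteq\hG(y)$, so $Y_M\subseteq B_Y$. Next, $\hG(y_1)\cap\hG(y_2)$ contains at least $3q+1$ vertices from each of $L_p$ and $R_p$, so $K$ contains at least $q+1$ from each. Thus every member of $B_Y$ has neighbors in both $L_p$ and $R_p$, and so $B_Y\subseteq S_p$.

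\emph{The core.} Let $X_M=\hG(Y_L)\cap\hG(Y_R)$, where $\hG$ is extended to sets by taking unions. Each $x\in X_M$ has $\lft(x)<\rho$ and $\rgt(x)>\lambda$, so $X_M\subseteq S_p\cup Z_0$. If $X_M$ is empty, we let $B_X=\emptyset$. Otherwise, let $y_3$ have the largest right endpoint in $Y_L$, let $y_4$ have the smallest left endpoint in $Y_R$, and let $B_X=\Gamma(y_3)\cap\Gamma(y_4)\subseteq X_M$. If $x\in X_M\cap S_p$, then $\lft(x)<\rgt(y_3)$ and $\rgt(x)>p>\lft(y_3)$, so $x\in\hG(y_3)$. Symmetrically, $x\in\hG(y_4)$. Hence all but at most $2q$ members of $X_M\cap S_p$ belong to $B_X$.

\emph{The separation.} Let $B=B_X\cup B_Y$, $Z=Z_0\cup(X_M\setminus B_X)$, and $S=B\cup Z$. We have shown that $|Z|\le8q$ and $S\subseteq S_p\cup Z_0$. Let
\[
L=\bigl(Y_L\cup\hG(Y_L)\cup(X\cap L_p)\bigr)\setminus S,\qquad R=\Omega\setminus(L\cup S).
\]
As $\hG(Y_L)\cap R_p\subseteq Z_0$, the set $L$ is disjoint from $R_p$. As $Y\cap L_p\subseteq Y_L$, the set $R$ is disjoint from $L_p$. All neighbors of $Y\cap L$ lie in $L\cup S$. Finally, let $x$ be a neighbor of some $y\in Y\cap R\subseteq Y_R$. If $x\in\hG(Y_L)$ then $x\in X_M\subseteq S$, and if $x\in L_p$ then $x\in Z_0\subseteq S$. Thus $x\notin L$.
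\end{proof}

Trying all sets $Z$ would take $N^{O(q)}$ time. The key point of the next lemma is that the way in which a separation splits a set $A$ is itself described by a trace on $A$. So we can guess the split even if $A$ is large, and then find a replacement for $Z$ as a minimum cut. We set
\[
\kappa=\lceil4\log N\rceil+18q.
\]

\begin{lemma}\label{lem:split}
Given $A\subseteq\Omega$ with $\mu(A)\le10\kappa+2$, we can find in time $2^{O(\kappa)}N^{O(1)}$ sets $S'\subseteq\Omega$ and $T\subseteq A$ such that $\mu(S')\le\kappa$, both $\mu(T)$ and $\mu(A\setminus T)$ are at most $9\kappa+1$, and no component of $G-S'$ meets both $T$ and $A\setminus T$.
\end{lemma}
\begin{proof}
For each $B\in\mathcal B$ and each trace $T$ on $A$, we compute a smallest set $Z'$ such that no component of $G-(B\cup Z')$ meets both $T$ and $A\setminus T$. This is a minimum vertex cut problem in which terminals may be deleted. We test the three bounds for $S'=B\cup Z'$ using Lemma~\ref{lem:mu}(d), and we abort if no choice passes. It remains to show that some choice does.

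Pick one point in each of the $2N+1$ gaps into which the endpoints cut the line. Let $p$ be the leftmost of these points with $\mu(A\cap R_p)\le\mu(A)/2+\kappa$; the rightmost point has this property. We claim that also $\mu(A\cap L_p)\le\mu(A)/2+\kappa$. This is clear if $p$ is the first point. Otherwise the preceding point $p'$ has $R_{p'}\ne R_p$, so the endpoint between them is a left one and $L_{p'}=L_p$. As $\mu(A\cap R_{p'})>\mu(A)/2+\kappa$ and $\mu(S_{p'})\le\kappa$, the claim follows from Lemma~\ref{lem:mu}(c).

Take $(L,S,R)$ and $S=B\cup Z$ from Lemma~\ref{lem:list}. By Lemma~\ref{lem:point}, $\mu(S)\le\mu(S_p)+6q\le\kappa-8q$. Moreover, both $\mu(A\cap L)$ and $\mu(A\cap R)$ are at most $\mu(A)/2+2\kappa\le7\kappa+1$. Consider the trace $T=\Gamma(L)\cap A$. A component of $G-S$ that meets $T$ lies in $L$ and has at least two vertices. Hence it lies in $\Gamma(L)$ and avoids $A\setminus T$. So for this $B$ and $T$ we get $|Z'|\le|Z|\le8q$, and $\mu(S')\le\mu(B)+8q\le\kappa$.

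Let $J=\{z:\Gamma(z)\subseteq S\}$. The trace of $W$ on $J$ depends only on $\Gamma(W\cap S)$, so $\mu(J)\le\mu(S)$ by Lemma~\ref{lem:mu}(b). Each vertex of $L\setminus\Gamma(L)$ belongs to $J$. Therefore
\[
T\subseteq(A\cap L)\cup S\qquad\text{and}\qquad A\setminus T\subseteq(A\cap R)\cup S\cup J,
\]
which gives the other two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
We give a recursive procedure that builds a hierarchy on a set $U$ whose \emph{boundary} $A=\Gamma(U)\setminus U$ has $\mu(A)\le10\kappa+2$. We start with $U=\Omega$. If $|U|=1$, we return a leaf. Otherwise we obtain $S'$ and $T$ from Lemma~\ref{lem:split}, pick any $u\in U$, and let $D=S'\cup\{u\}$. We split $U$ into \emph{pieces}: the singletons from $U\cap D$, and the components of the graph induced by $U\setminus D$. There are at least two pieces.

The boundary of a component piece lies in $A\cup D$. The piece and all its neighbors outside $S'$ lie in one component of $G-S'$. So this boundary is contained in $T\cup D$ or in $(A\setminus T)\cup D$, and its $\mu$-value is at most $(9\kappa+1)+(\kappa+1)=10\kappa+2$. Thus we can recurse on these pieces. We then join the trees of all the pieces one by one, in any order. There are $O(N)$ calls in total.

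Let $U'$ be any union of pieces. Each edge that leaves $U'$ has an endpoint in $Q=A\cup D$, and $\mu(Q)\le11\kappa+3$. For $W\subseteq U'$, the set $\Gamma(W)\setminus U'$ is therefore determined by $\Gamma(W\cap Q)$ and by the trace of $W\setminus Q$ on $Q$. By Lemma~\ref{lem:mu}(b), $|\mathrm{Out}(U')|\le4^{11\kappa+3}$. The same argument for $\Omega\setminus U'$ bounds $|\mathrm{In}(U')|$. Since $2^{O(\kappa)}=2^{O(q)}N^{O(1)}$, the theorem follows.
\end{proof}

All the bounds used by this procedure are tested in Lemma~\ref{lem:split}. Hence, on an arbitrary graph, it either aborts or returns a hierarchy as in the theorem. What remains is dynamic programming in the style of~\cite{BTV}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We solve a slightly more general problem. The voters have nonnegative weights, and we seek $k$ candidates that maximize the total weight of the voters who approve at least one of them. Compute a hierarchy for the graph of approvals. For each cluster $U$, list $\mathrm{Out}(U)$ and $\mathrm{In}(U)$ as in Lemma~\ref{lem:mu}(d).

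For $O\in\mathrm{Out}(U)$, $I\in\mathrm{In}(U)$, and $0\le j\le k$, let $f_U(O,I,j)$ be the largest weight of the voters in $(\Gamma(W)\cup I)\cap U$, over all sets $W\subseteq U$ of $j$ candidates with $\Gamma(W)\setminus U=O$. We let it be $-\infty$ if there is no such set. For leaves we compute these values directly. If $U$ has children $U_1$ and $U_2$, then
\[
f_U(O,I,j)=\max\Bigl(f_{U_1}\bigl(O_1,(I\cup O_2)\cap U_1,j_1\bigr)+f_{U_2}\bigl(O_2,(I\cup O_1)\cap U_2,j_2\bigr)\Bigr),
\]
where the maximum is over $j_1+j_2=j$ and over $O_i\in\mathrm{Out}(U_i)$ with $(O_1\cup O_2)\setminus U=O$. Indeed, $W\cap U_2$ affects the voters in $U_1$ only through $O_2$, and vice versa. The arguments on the right are legal: if $I$ comes from $W'\subseteq\Omega\setminus U$ and $O_2$ from $W_2\subseteq U_2$, then $(I\cup O_2)\cap U_1=\Gamma(W'\cup W_2)\cap U_1\in\mathrm{In}(U_1)$. The optimum is $f_\Omega(\emptyset,\emptyset,k)$, and we recover a committee by backtracking.
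\end{proof}

\subsection{Single-Peaked Elections}

The single-peaked case now follows by treating top segments as ballots.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $r_{v,j}$ be the misrepresentation of $v$ by her $j$-th candidate. For each $v$ and each $j\in[m-1]$, create the ballot $T_j(v)$ with weight $r_{v,j+1}-r_{v,j}\ge0$. The misrepresentation of $v$ by a committee $W$ equals $r_{v,m}$ minus the weight of those of her ballots that meet $W$. Each ballot $T_j(v)$ is contained in $T_{j+q}(\hat v)$, which is an interval of the unknown axis with at most $q$ further candidates. So the weighted approval election is $q$-approximately interval, and the preceding algorithm applies.
\end{proof}

\begin{remark}
Suppose that the election becomes $q$-approximately single-peaked only after deleting $d$ unknown candidates. Giving these candidates intervals that meet all the others, we get a $(q+d)$-interval bigraph. So the same algorithm takes time $\mathcal{O}^*(2^{O(q+d)})$.
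\end{remark}

\subsection{Single-Crossing Elections}

Here we decompose the voters. For a partition $(V',V'')$ of $V$, we say that $A\subseteq C$ is \emph{shared} if each $c\in A$ is the favorite member of $A$ for some voter in $V'$ and also for some voter in $V''$. The \emph{load} of an order of the voters is the largest number of shared sets, over all its splits into a prefix and a suffix.

\begin{lemma}\label{lem:load}
Given an order of the voters and an integer $t$, in time $\mathcal{O}^*(t^2)$ we can solve \textsc{CC} or conclude that the load exceeds $t$.
\end{lemma}
\begin{proof}
Let the order be $v_1,\dots,v_n$, and let $\mathcal A_i$ be the family of shared sets for the split after $v_i$. In particular, $\mathcal A_0=\mathcal A_n=\{\emptyset\}$. Each $\mathcal A_i$ is closed under taking subsets and has a polynomial-time membership test. So we can list it by adding one candidate at a time, and stop if it exceeds $t$ sets.

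Consider sequences of sets $A_i\in\mathcal A_i$ and candidates $c_i$ such that $A_i\subseteq A_{i-1}\cup\{c_i\}$ for all $i\in[n]$, and $c_i\notin A_{i-1}$ for at most $k$ indices $i$. Dynamic programming over $i$, $A_i$, and the number of such indices finds a sequence that minimizes $\sum_ir_{v_i}(c_i)$. Each sequence uses at most $k$ distinct candidates, so it yields a committee whose misrepresentation is at most this sum. Conversely, take an optimal committee, let $c_i$ be $v_i$'s favorite member of it, and let $A_i=\{c_1,\dots,c_i\}\cap\{c_{i+1},\dots,c_n\}$. These sets are shared, and $c_i\notin A_{i-1}$ only when $c_i$ occurs for the first time. So we obtain a valid sequence of optimal value.
\end{proof}

We now show that an order with small load can be found. We can recover the relative order of two voters whose top segments differ substantially, and mistakes on the other pairs turn out to be harmless.

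\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For the analysis, number the voters so that $\hat v_1,\dots,\hat v_n$ is a single-crossing order. We say that $c$ \emph{overtakes} $d$ in $v$ if $c\succ_vd$ but $d\succ_{\hat v}c$. In this case $d\in T_{j+q}(\hat v)\setminus T_j(v)$ for $j=\pos_v(c)$. So each candidate overtakes at most $q$ others in each vote.

\paragraph{Finding the Order.}
Call two voters $v,v'$ \emph{far} if $|T_j(v)\setminus T_j(v')|>6q$ for some $j$. We guess the voter $u=v_1$. For each far pair, fix such a $j$ and let $P=T_j(v)\setminus T_j(v')$ and $P'=T_j(v')\setminus T_j(v)$. These sets have the same size $h>6q$. We draw an arc from $v$ to $v'$ if $c\succ_ud$ holds for more than half of the pairs $(c,d)\in P\times P'$, and the opposite arc otherwise.

We claim that, for the correct guess, all arcs agree with the order $v_1,\dots,v_n$. By symmetry, suppose that $v$ precedes $v'$. Each pair $(c,d)\in P\times P'$ has $c\succ_vd$ and $d\succ_{v'}c$. Discard the pairs in which $c$ overtakes $d$ in $v$, or $d$ overtakes $c$ in $v'$ or in $u$. There are at most $3qh<h^2/2$ of them. Each remaining pair has $c\succ_{\hat v}d$ and $d\succ_{\hat v'}c$. The single-crossing property gives $c\succ_{\hat u}d$, and hence $c\succ_ud$. This proves the claim.

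We take any topological order of the arcs and reject the guess if there is none. It remains to bound the load of this order for the correct guess.

\paragraph{Splits of the Hidden Order.}
First let $A\ne\emptyset$ be shared between $\{v_1,\dots,v_\ell\}$ and $\{v_{\ell+1},\dots,v_n\}$. Let $c$ be the member of $A$ that $\hat v_\ell$ ranks last. It is the favorite in $A$ of voters $v_i$ and $v_j$ with $i\le\ell<j$. Each $d\in A\setminus\{c\}$ is above $c$ in $\hat v_\ell$, so by the single-crossing property it is above $c$ in $\hat v_i$ or in $\hat v_j$. Thus $c$ overtakes $d$ in $v_i$ or in $v_j$. Consequently, such a split has at most $1+mn^24^q$ shared sets.

\paragraph{Windows.}
Let $s<t$ and suppose that $v_s$ and $v_t$ are not far. We claim that for each $j\in[m]$ the set $U_j=\bigcup_{i=s}^tT_j(v_i)$ has size at most $j+15q$. We may assume that $J=j+8q$ is at most $m$. The set $I=T_J(\hat v_s)\cap T_J(\hat v_t)$ contains $T_{J-q}(v_s)\cap T_{J-q}(v_t)$, so $|I|\ge J-7q=j+q$. A candidate outside $T_J(\hat v_s)\cup T_J(\hat v_t)$ is below all of $I$ in $\hat v_s$ and in $\hat v_t$, and hence in every $\hat v_i$ with $s\le i\le t$. So it is not in $T_{j+q}(\hat v_i)$, and thus not in $U_j$. This gives $|U_j|\le2J-|I|\le j+15q$.

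Call $A\subseteq C$ a \emph{window set} if each $c\in A$ is the favorite in $A$ of some voter $v(c)\in\{v_s,\dots,v_t\}$. For a nonempty window set, pick $c\in A$ that maximizes $j=\pos_{v(c)}(c)$. Then $A\setminus\{c\}\subseteq U_j\setminus T_j(v(c))$, and the latter set has at most $15q$ elements. So there are at most $1+mn2^{15q}$ window sets.

\paragraph{Putting It All Together.}
Split the computed order into a nonempty prefix $V'$ and a nonempty suffix $V''$. Let $t$ be the largest index of a voter in $V'$, and let $s$ be the smallest index of a voter in $V''$. If $t<s$, then this is a split of the hidden order. Otherwise $s<t$, and since we placed $v_t$ before $v_s$, these two voters are not far.

In the latter case, let $A$ be shared. Those of its members that are the favorite in $A$ of some voter among $v_s,\dots,v_t$ form a window set. Every other member is the favorite of a voter with index below $s$ and of a voter with index above $t$. So the other members form a set that is shared for the split of the hidden order after $v_s$. In both cases, the number of shared sets is at most
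\[
(1+mn^24^q)(1+mn2^{15q}).
\]
We apply Lemma~\ref{lem:load} with this bound for each of the $n$ guesses of $u$, and we abort if all of them fail.
\end{proof}

\section{Complexity for Other Rules and Other Clones}\label{sec:hard}

The other classic application of the two width measures is the Kemeny rule~\cite{CGS13}. It asks for a ranking that minimizes the sum of the swap distances to the votes. For this rule a single intruder suffices to destroy tractability. In the proof, intruders force one member of each clone to be ranked against the axis. This tears every clone into an upper and a lower part, and the choice of these parts encodes a cut in a graph.

\begin{theorem}[$\star$]\label{thm:kemeny}
Computing a Kemeny ranking is $\np$-hard, even if we are given a partition into $(1,5)$-approximate clones that is both single-peaked and single-crossing.
\end{theorem}

Proportional Approval Voting (PAV) selects a size-$k$ committee $W$ that maximizes the sum of $h(|W\cap B|)$ over all ballots $B$, where $h(t)=\sum_{i=1}^t1/i$. It is solvable in polynomial time if all ballots are intervals of an axis~\cite{Pet}.

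\begin{proposition}[$\star$]\label{prop:pav}
Computing a PAV committee is $\np$-hard, even if we are given an axis on which each ballot has at most one intruder.
\end{proposition}

Finally, approximate clones cannot be replaced by independent ones in Corollary~\ref{cor:main}.

\begin{proposition}\label{prop:independent}
\textsc{CC} is $\np$-hard, even if we are given a partition into $(n-3,2)$-independent clones whose representatives are ranked identically by all the voters.
\end{proposition}
\begin{proof}
We reduce from \textsc{Vertex Cover} in graphs of maximum degree three~\cite{GJS}. For each vertex $u$ we create candidates $u$ and $u'$, with $u'$ as the representative. Fix a ranking in which each such pair is adjacent. For each edge, we create a voter who moves the two endpoints to the top of this ranking. Her misrepresentation is $0$ for these two candidates and $1$ for all others. Each pair $\{u,u'\}$ is separated by at most three voters. A size-$k$ committee with misrepresentation $0$ exists if and only if there is a vertex cover of size at most $k$.
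\end{proof}

\section{Summary, Conclusions, and Future Work}

We have shown that approximate clones extend the single-peaked and single-crossing domains in a way that keeps the Chamberlin--Courant rule fixed-parameter tractable, and that the same holds for interval approval elections. The hardness of recovering the structure is no obstacle, because a weaker decomposition suffices and can be computed. For the Kemeny rule, for PAV, and for independent clones, tractability is lost already at constant levels of imperfection.

Several questions remain. Our exponents are large, both in $q$ and in the polynomial factor, so the algorithms are not practical as they stand. It would be interesting to know if $\mathcal{O}^*(2^q)$ time is possible without the axis. We also do not know if the smallest $q$ in Definition~\ref{def:ordinal} can be approximated within a constant factor in polynomial time, and we have not considered the subelection clones of~\cite{FJLPS}. Finally, our measure $\mu$ does not account for negated literals. We leave open whether the ordering can also be dropped from the satisfiability algorithms of~\cite{GPST}.

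\appendix
\section{Missing Proofs from Section~\ref{sec:hard}}

Both reductions are from \textsc{Max-Cut} in unweighted graphs, which is $\np$-hard~\cite{GJS}. The input graph has vertex set $[r]$ and edge set $F$, and we write each edge as $ij$ with $i<j$. Square brackets around a statement denote its truth value, $0$ or $1$.

\begin{proof}[Proof of Theorem~\ref{thm:kemeny}]
For each $i\in[r]$ we create a clone $K_i=\{x_i,p_i,d_i,s_i,y_i\}$ with representative $p_i$.

\paragraph{A Weighted Digraph.}
Inside each clone we draw the following arcs, omitting the subscript:
\[
\text{weight 5: } p\to d,\ d\to s,\ p\to y,\ x\to s;\qquad
\text{weight 2: } x\to p,\ s\to y,\ y\to x;
\]
\[
\text{weight 1: } d\to x,\ y\to d.
\]
We also draw an arc $d_{i+1}\to d_i$ of weight $1$ for each $i<r$. A ranking $\sigma$ \emph{violates} $a\to b$ if $b\succ_\sigma a$, and $g(\sigma)$ is the total weight of the arcs that it violates.

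Suppose that the violated weight inside a clone is at most $4$. Then $p\succ d\succ s$, $x\succ s$, and $p\succ y$. The arcs $x\to p$ and $d\to x$ together cost $1$, $3$, or $2$, according to whether $x$ is above $p$, between $p$ and $d$, or between $d$ and $s$. The arcs $s\to y$ and $y\to d$ together cost $1$, $3$, or $2$, according to whether $y$ is below $s$, between $d$ and $s$, or between $p$ and $d$. If either cost is $1$, then $y\to x$ is violated, so the other cost must be $1$ too. Otherwise both costs must be $2$. Hence the clone is ranked in one of two \emph{states},
\[
x\succ p\succ d\succ s\succ y\qquad\text{or}\qquad p\succ y\succ d\succ x\succ s,
\]
each of which costs exactly $4$. Thus $g(\sigma)\ge4r$, with equality if and only if each clone is in one of these states and $d_r\succ_\sigma\dots\succ_\sigma d_1$.

\paragraph{Construction.}
Let $z$ be an odd multiple of $1/4$. A \emph{vote at $z$} lists the clones $K_i$ as blocks, by increasing $|i-z|$. Let $M=4|F|+1$ and $H=25r^2(6|F|+1)$. We create voters in pairs.
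\begin{enumerate}
\item There are $M$ pairs of votes at $1/4$. The two votes of a pair order each block in opposite ways.
\item For each arc $a\to b$ of weight $w$ there are $Hw$ pairs, as in McGarvey's construction~\cite{McG}. We take a vote at $1/4$ in which $a$ and $b$ are adjacent, and its reverse, which is a vote at $r+1/4$. In the one with $b\succ a$, we swap $a$ and $b$.
\item For each edge $ij$ and each $(a,b)\in\{(x_i,x_j),(y_i,y_j)\}$ there is one pair of votes at $(i+j)/2-1/4$. Such votes list $K_i$ directly before $K_j$. The two votes order each block in opposite ways, and the first has $a$ last in $K_i$ and $b$ first in $K_j$. We then swap $a$ and $b$ in the first vote.
\end{enumerate}
Each vote is subject to at most one swap, so each clone has at most one intruder per vote. No swap involves two representatives. Thus every voter ranks the representatives by their distance from a point on a line, and the partition is both single-peaked and single-crossing.

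\paragraph{Correctness.}
For $i<j$, let $\inv_{ij}(\sigma)$ be the number of pairs $(a,b)\in K_i\times K_j$ with $b\succ_\sigma a$. We compute the total swap distance from $\sigma$ to each pair of votes, up to terms that do not depend on $\sigma$. A pair of the first kind contributes $2\sum_{i<j}\inv_{ij}(\sigma)$. A pair of the second kind contributes $2[b\succ_\sigma a]$. A pair of the third kind contributes $2\sum_{i<j}\pm\inv_{ij}(\sigma)-2[b\succ_\sigma a]$, with signs that depend only on its location. So a Kemeny ranking minimizes
\[
Hg(\sigma)+\sum_{i<j}w_{ij}\inv_{ij}(\sigma)-t(\sigma),\qquad\text{where}\quad
t(\sigma)=\sum_{ij\in F}\bigl([x_j\succ_\sigma x_i]+[y_j\succ_\sigma y_i]\bigr)
\]
and $2|F|+1\le w_{ij}\le6|F|+1$. The last two terms together vary by less than $H$, so every optimal ranking has $g(\sigma)=4r$.

For such a ranking, let $U_i$ be the upper two and $L_i$ the lower two members of $K_i$. For $i<j$, all of $U_j\cup\{d_j\}$ precedes all of $\{d_i\}\cup L_i$. So $\inv_{ij}(\sigma)\ge9$, with equality if and only if $U_i$ precedes $K_j$ and $K_i$ precedes $L_j$. For each choice of states, exactly one ranking achieves equality for all $i<j$, namely
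\[
U_1\succ\dots\succ U_r\succ d_r\succ\dots\succ d_1\succ L_1\succ\dots\succ L_r.
\]
As $0\le t(\sigma)\le2|F|<w_{ij}$, the optimal rankings are exactly the rankings of this form that maximize $t(\sigma)$. In a ranking of this form, for $i<j$, we have $x_j\succ x_i$ if and only if $K_j$ is in the first state and $K_i$ in the second. We have $y_j\succ y_i$ if and only if $K_j$ is in the second state and $K_i$ in the first. So $t(\sigma)$ is the size of the cut given by the states, and a Kemeny ranking yields a maximum cut.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pav}]
The axis is $a_1,b_1,a_2,b_2,\dots,a_r,b_r$, and $k=r$. For each edge $ij$, let $t=j-i-1$ and $D=\{a_\ell,b_\ell:i<\ell<j\}$. We create $(t+1)(t+2)$ copies of each of the ballots $D\cup\{a_i,a_j\}$ and $D\cup\{b_i,b_j\}$. Their only intruders are $b_i$ and $a_j$, respectively. Let $n'$ be the total number of these edge ballots. For each $i$, we add $M=2rn'+1$ copies of the ballot $\{a_i,b_i\}$.

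The added ballots give score $Mr$ to a committee with one member from each pair, and at most $Mr-M/2$ to any other committee. The edge ballots give at most $rn'<M/2$ in total. So an optimal committee picks one member from each pair, which defines a cut. The two ballots of an edge together score $2h(t+1)$ if the edge is cut, and $h(t)+h(t+2)$ otherwise. The difference is $1/((t+1)(t+2))$. Hence the score of the committee is a constant plus the size of the cut.
\end{proof}

\end{document}
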